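# Flow rounding in $O(m)$ expected time on the word RAM

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional circulation in a network with integral capacities can be replaced by an integral one that costs no more. [Kang and Payor, 2015] do this in $O(m\log\frac{n^2}{m})$ time for $n$ nodes and $m$ edges. We give a Las Vegas algorithm that takes $O(m)$ expected time at every density. It runs on a word RAM, with integer costs and with flow values that share a common denominator, all fitting in $O(1)$ words. A variant preserves the expected flow on every edge instead of bounding the cost. We first round flows whose values off a maximum spanning tree have few significant bits. We then use random signs and random walks to bring any flow into that form.

## 1 Introduction

Continuous methods for network flow end with a fractional solution, which must then be rounded. The known general bounds for this step carry a logarithmic factor on sparse graphs.

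The scaling algorithm of [Cohen, 1995] spends $O(m)$ time on each bit of precision. [Lee et al., 2013] and [Madry, 2013] round flows by random walks, following [Goel et al., 2010]. Cancelling cycles with the link-cut trees of [Sleator and Tarjan, 1983] takes $O(m\log n)$ time, an algorithm that [Kang and Payor, 2015] credit to Peng. Kang and Payor improve this to $O(m\log\frac{n^2}{m})$, for both costed and unbiased rounding. To our knowledge theirs is the best published general bound, and it is $\Theta(m\log n)$ whenever $m\le n^{2-\epsilon}$. Linear time is known for the special case of finding a perfect matching in a regular bipartite graph [Cole et al., 2001].

We work on a word RAM with word length $w\ge\log_2 m$, where arithmetic, bitwise operations and drawing a random word take constant time. Graphs may have loops and parallel edges, but no isolated nodes.

**Theorem 1.** *Let $f$ be a circulation on $m$ edges with integer costs, whose values are fractions with a common denominator. Suppose that each cost, each numerator and the denominator fit in $O(1)$ words. A Las Vegas algorithm finds, in $O(m)$ expected time, an integral circulation $f'$ with $\lfloor f(e)\rfloor\le f'(e)\le\lceil f(e)\rceil$ for every edge $e$. It has two versions:*

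- *the costed version always gives $cost(f')\le cost(f)$;*
- *the unbiased version gives $\mathbf E[f'(e)]=f(e)$ for every $e$.*

The running time is optimal, and $f'$ respects any integral capacities that $f$ respects. An $s$-$t$ flow is handled in the usual way, by adding a return edge from $t$ to $s$. The costed algorithm of Kang and Payor is deterministic and needs only additions and comparisons of real numbers. Ours needs randomness and word operations, and its constant factor is far too large for practical use.

Section 2 gives background. Section 3 runs Cohen's scaling in linear total time when the values off a maximum spanning tree have $O(1)$ significant bits. Section 4 builds a random-walk operator that spreads out demands. Section 5 stacks these operators to round a constant fraction of a set of values with constant discrepancy. Section 6 combines the parts.

## 2 Background

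### 2.1 Circulations and fair moves

For a vector $x$ on the edges, $\operatorname{div}x$ is the vector of net outflows at the nodes. A *circulation* has zero divergence. We write $cost(x)=\sum_e cost(e)x(e)$.

A *fair move* replaces $x$ by $x+\alpha\Delta$ or by $x-\beta\Delta$, where $\alpha,\beta>0$. As in [Kang and Payor, 2015], the costed version picks an outcome that does not raise the cost, and the unbiased version picks the first with probability $\beta/(\alpha+\beta)$. A procedure is *fair* if it never raises the cost or, in the unbiased version, preserves $x$ in expectation. Fair procedures compose, so we can describe both versions at once.

### 2.2 Even subgraphs and scaling

An edge set is *even* if it has even degree at every node. It splits into closed trails, so it carries a circulation with entries $\pm1$.

Suppose that $x\in[0,1]^E$ has integral divergence and that its values are multiples of $2^j$, with $j<0$. The odd multiples form an even set. A fair move of size $2^j$ along this set leaves only multiples of $2^{j+1}$, still in $[0,1]$. This is one *scaling step* of [Cohen, 1995].

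In a graph without bridges, two edges are *in series* if every even set contains both or neither. For distinct edges, this means that they form a cut. We use two standard facts about the resulting *series classes*.

- If $Z$ is a class, each component left after deleting $Z$ contains zero or two ends of edges of $Z$.
- A uniformly random even set contains each class with probability $1/2$, pairwise independently. It is drawn in linear time by choosing the edges off a spanning forest at random.

### 2.3 Tools

We use the following results.

- A maximum spanning tree can be found in linear expected time [Karger et al., 1995].
- On a fixed rooted tree, a sequence of edge contractions and queries for the top node of a contracted set takes linear time [Gabow and Tarjan, 1985].
- The 3-edge-connected components can be found in linear time [Nagamochi and Ibaraki, 1992]. Contracting them gives a cactus whose cycles are the nontrivial series classes.
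- The leading bit of a word can be found in constant time [Fredman and Willard, 1993]. With a bit mask and an uninitialized array, $m$ items with integer keys of magnitude $O(w)$ can therefore be stably sorted in $O(m)$ time.
- Given a graph with $\mu$ edges and a parameter $\phi$, a randomized $O(\mu\log^4\mu/\phi)$-time algorithm partitions the nodes so that, with high probability, every part induces a graph of conductance at least $\phi$ and $O(\phi\mu\log^3\mu)$ edges are cut [Saranurak and Wang, 2019, Theorem 1.2].
- Let $P$ be a symmetric stochastic matrix with diagonal at least $1/2$. Suppose $\sum_{u\in Y,v\notin Y}P(u,v)\ge\eta|Y|$ for every set $Y$ of at most half the indices. Then every row of $P^t$ is within $\ell_2$ distance $(1-\eta^2/2)^t$ of uniform [Sinclair and Jerrum, 1989].

## 3 Rounding short values in $O(m)$

**Theorem 2.** *Fix an integer $c\ge5$. Let $x$ have integral divergence on a connected graph. Suppose we are given integer levels $\ell(e)\le-1$ of magnitude $O(w)$, and a maximum spanning tree $T$ for these levels, such that*

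$$\tfrac78\,2^{\ell(e)}\le x(e)\le\min\{3\cdot2^{\ell(e)},\tfrac9{16}\}$$

*for every edge, and $x(e)$ is a multiple of $2^{\ell(e)-c}$ for every $e\notin T$. Then a fair procedure turns $x$ into a 0/1 vector with the same divergence in $O(m)$ expected time.*

### 3.1 Preliminaries

We visit the scales $j\le-c-1$ in increasing order. An edge $e$ *sleeps* until it *wakes* at the start of scale $\ell(e)-c$. It is then *live* until its value reaches zero, when it *dies* and is never changed again. A *zone* is a component of the sleeping tree edges. Since $T$ is a maximum spanning tree, every sleeping edge has both ends in one zone.

At scale $j$, all live values will be multiples of $2^j$. We will add a circulation that changes

- sleeping non-tree edges not at all, and sleeping tree edges by at most $4\cdot2^j$;
- live odd multiples of $2^j$ by $\pm2^j$, and live even multiples by $0$ or $\pm2\cdot2^j$.

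An edge therefore moves by at most $2^{\ell(e)}/8\le1/16$ while asleep, and by at most $1/16$ afterwards. It wakes with a positive value below $2^{\ell(e)+2}$, and all values stay in $[0,3/4)$. After scale $-c-1$ every edge has woken, and $c$ ordinary scaling steps finish the job.

### 3.2 Data Structure

Root $T$, and reduce the costs by node potentials so that tree edges cost zero. The values of sleeping tree edges are not maintained.

**Zones.** A zone is named by its top node and keeps the ends of its live edges in a list, in preorder. Waking times are known in advance. By contracting $T$ in reverse order of waking, we precompute the zone that contains each edge just before it wakes. We also presort the edge ends by waking time and preorder.

When edges wake in a zone, we merge their ends into its list. One scan with a stack of nested preorder intervals splits the list among the new zones.

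The waking tree edges form a forest on the new zones. Every other edge between zones has a known value that is a multiple of $2^j$, and every zone has integral net outflow. Peeling leaves from the forest therefore determines each waking value modulo 1, and hence exactly. It also shows that these values are multiples of $2^j$.

**The chain.** The costs may force a long cycle to stay live for many scales. We keep such edges in a set $C$, the *chain*, and call the other live edges *explicit*. The chain starts empty and satisfies this invariant:

> All edges of $C$ have value $2^j$. Each component of the graph of sleeping and explicit edges contains at most one head and at most one tail of $C$.

By integrality, a component contains both a head and a tail, or neither. We store the total cost of $C$ and update all its values at once.

**The working graph.** A zone is *busy* if it contains an end of an explicit edge. Let $\Gamma$ consist of the busy zones and the explicit edges. Take the components of $\Gamma$ that contain chain ends, in any cyclic order. Join the tail in each to the head in the next by an *artificial* edge of value $2^j$. If there is no such component and $C\ne\emptyset$, add an artificial loop on a new node.

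Every node of $\Gamma$ has integral net outflow and no edge has an integral value, so $\Gamma$ has no bridges. The artificial edges are in series, and a common change on them stands for the same change on all of $C$.

An even set $X$ of $\Gamma$ gives a circulation $D_X$ of the original graph, as follows. Pair consecutive ends of $X$ in each list, and orient the resulting closed trails. Join paired ends by the tree path inside their zone. If $X$ contains the artificial edges, also join the two chain ends in each non-busy zone that has them.

Every prefix of a list receives net flow $-1$, $0$ or $1$, and the ends below a sleeping tree edge are consecutive in the list. So $|D_X|\le2$ on sleeping tree edges. We never need to compute $D_X$ on those edges.

### 3.3 Algorithm

At scale $j$, wake the edges that are due and build $\Gamma$. Let $O$ be the even set of edges of $\Gamma$ whose values are odd multiples of $2^j$. We choose an even set $X$, put $Y=X\triangle O$, and make the fair move

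$$x\leftarrow x\pm2^j(D_X-D_Y).$$

This has the properties required in section 3.1. We choose $X$ so that both signs make progress. Let $U$ be the set of explicit edges of value exactly $2^j$.

1. **If $j$ is even or $U$ is empty,** take $X=\emptyset$.

2. **Otherwise, if no series class of $\Gamma$ holds more than half of $U$,** draw random even sets until $X\cap U$ and $U\setminus X$ both have at least $|U|/10$ edges. The variance of $|X\cap U|$ is at most $|U|^2/8$, so a draw succeeds with probability at least $7/32$.

   Choose the sign of $D_X$ to lower at least half of $X\cap U$, and the sign of $D_Y$ to lower at least half of $U\setminus X$. Either outcome of the move kills at least $|U|/20$ edges.

3. **Otherwise a class $Z$ holds more than half of $U$.** Any two edges of $Z$ form a cut with integral net flow, and all values are below $3/4$. So all edges of $Z$ have value $2^j$ and rise or fall together.

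   If there are artificial edges outside $Z$, draw $X$ until it contains $Z$ and avoids them. A draw succeeds with probability $1/4$. Choose signs so that $D_X$ lowers $Z$ and $D_Y$ lowers the chain. Then exactly one of the two dies. If there are no artificial edges outside $Z$, take $X=\emptyset$.

   In both situations, if $Z$ survives, its explicit edges join the chain.

When edges join the chain, the new chain corresponds to the single class $Z$. Each component of $\Gamma-Z$ has one head and one tail of $Z$, or neither, so the invariant holds. Waking does not change the components named in the invariant, and deaths only split them.

Suppose that no edge is explicit and none wakes. Then we jump to the next waking scale $j'$, or to $j'=-c$ if there is none. The chain and its tree paths carry a circulation with entries $0,\pm1$, and one fair move along it sets the chain's value to $0$ or $2^{j'}$. This stays within the changes allowed for the skipped scales.

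*Proof of theorem 2.* Only the running time remains. Apart from deleting a dead chain, which is paid for once per edge, a scale takes expected time linear in the number of explicit edges.

Measure a live value in units of $2^j$. It starts below $2^{c+2}$ units and never grows from one scale to the next. At an even scale, $v$ units become at most $\lceil v/2\rceil$. So after $O(c)$ scales, an edge that is still explicit belongs to $U$, and it stays there as long as it is explicit.

At each odd scale, at least $|U|/20$ edges stop being explicit forever. The sum of $|U|$ over odd scales is thus at most $20m$. The sum over even scales is at most $m$ more. $\square$

## 4 Smoothing demands in $Nq^{O(1)}$

This section moves a demand vector around a graph so that what remains at each node depends only weakly on each input demand. The time per node is polynomial in a parameter $q$, while the dependence is exponentially small in $q$. There is no factor of $\log N$, which matters because $q$ may be a constant.

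**Theorem 3.** *There is an absolute integer $a\ge1$ with the following property. Let $q$ be a sufficiently large power of two. Let $H$ have $N\le m/q^a$ nodes, each incident with at most $q^3$ edges. In expected time $Nq^a$, given a table built once in $O(m)$ time, we can construct disjoint node classes $B,Q_1,Q_2,\dots$, with each $Q_i$ connected, and linear maps $\Phi$ and $R$. The expected number of edges not contained in a class is $O(N)$.*

*Call a vector $b$ admissible if it vanishes outside the classes and sums to zero on each $Q_i$. Except with probability $m^{-2}$:*

1. *For admissible $b$, the flow $\Phi b$ on $H$ satisfies $b-\operatorname{div}\Phi b=Rb$ and $\|\Phi b\|_\infty\le q^a\|b\|_\infty$.*
2. *Every row of $R$ has $\ell_2$ norm at most $2^{-q^2}$. Every row and column has $\ell_1$ norm at most $3$.*
3. *For admissible $b$, both $\Phi b$ and $Rb$ are computed by $Nq^a$ additions and multiplications by dyadic constants, lengthening the numbers by at most $q^a$ bits. The nonzero entries of any row or column of $R$ can be listed in time $2^{q^a}$.*

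### 4.1 Preliminaries

Set

$$d=q^3,\qquad S=2^{3q^2},\qquad J=3q^2+1,\qquad \tau=q^{35},\qquad r=q^2+2.$$

The *walk matrix* $P$ of an induced subgraph crosses each incident non-loop edge with probability $1/(2d)$, and otherwise stays put. It is symmetric, with diagonal at least $1/2$.

We estimate norms with random signs, as in [Alon et al., 1999], and run the repetitions side by side in a word.

**Lemma 1.** *Suppose a matrix can be applied to a sign vector by a fixed sequence of $k$ additions, subtractions and shifts on $q^{O(1)}$-bit numbers. Given a dyadic $\rho$ of that length, we can test all its rows in time $kq^{O(1)}$. A row of $\ell_2$ norm at most $\rho/10$ passes, and a row of norm above $\rho$ fails, with error probability at most $m^{-3}$ per row.*

*Proof.* Let $u$ be a row and $\sigma$ a random sign vector. The probability that $|\langle u,\sigma\rangle|>\rho/2$ is at most $1/25$ in the first case, by Chebyshev's inequality. It is at least $3/16$ in the second, by the Paley–Zygmund inequality. So $O(\log m)$ independent trials separate the cases.

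One trial is a Boolean circuit with $kq^{O(1)}$ gates. The values of one gate in all trials fit in $O(1)$ words, and bitwise operations compute them together. The table counts the ones in each output. $\square$

### 4.2 Trapped nodes

In an induced subgraph with walk matrix $P$, call a node $u$ *trapped* if

$$\sum_v\max\{P^\tau(u,v)-1/S,\,0\}>1/40 .$$

We look for small cuts near trapped nodes with the truncated walks of [Spielman and Teng, 2013]. For $s\in\{1,2,4,\dots,S\}$, the procedure $Search(u,s)$ computes the walk distribution from $u$ for $\tau$ steps. After each step it rounds all probabilities down to multiples of $1/(s\tau^2)$, obtaining vectors $\tilde p_t$. Among the sets $Z=\{v:\tilde p_t(v)\ge\theta\}$ with $t<\tau$ and $\theta\ge1/(2s)$, it returns a largest one that has at most $|Z|$ boundary edges.

The set returned has at most $2s$ nodes. Each $\tilde p_t$ has at most $s\tau^2$ nonzero entries, so the time is $sq^{O(1)}$.

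**Lemma 2.** *If $u$ is trapped, then $Search(u,s)$ returns at least $s/(80J)$ nodes for some $s$.*

*Proof.* Let $p_t$ be the exact distribution after $t$ steps. Put $g_s(x)=\min\{sx,1\}$ and $F_s(x)=\int_0^xg_s$. Since $F_s$ is convex with an $s$-Lipschitz derivative,

$$F_s(x)\ge F_s(y)+g_s(y)(x-y)+\frac{(g_s(x)-g_s(y))^2}{2s}.$$

Take $y=p_{t+1}(v)$ and $x=p_t(v')$, and average over $v'$ drawn from $P(v,\cdot)$. The linear term vanishes. The mean of the square is at least the variance of $g_s(p_t(v'))$. As $P(v,v)\ge1/2$, this variance is at least $\frac1{4d}\sum_{e\ni v}\delta_e^2$, where $\delta_e$ is the difference of $g_s(p_t)$ across $e$. Summing over $v$ gives

$$\sum_vF_s(p_t(v))-\sum_vF_s(p_{t+1}(v))\ge\frac1{4ds}\sum_e\delta_e^2 .$$

There are $J$ values of $s$, and each potential $\sum_vF_s(p_t(v))$ lies in $[0,1]$. So at some $t<\tau$ we have $\sum_e\delta_e^2\le4dsJ/\tau$ for every $s$ simultaneously.

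By convexity, $\sum_v\max\{p_t(v)-1/S,0\}$ does not increase with $t$, so it exceeds $1/40$ at this time. Hence, for some $s$, the nodes with $1/s\le p_t(v)<2/s$ have mass at least $1/(40J)$. There are at least $s/(80J)$ of them.

We have $0\le p_t-\tilde p_t\le1/(s\tau)$ in every entry. For $\lambda$ uniform in $[1/2,3/4]$, the set $Z_\lambda=\{v:g_s(\tilde p_t(v))\ge\lambda\}$ therefore contains all those nodes. At most $2sd$ edges touch $Z_{1/2}$. By Cauchy–Schwarz, the expected boundary of $Z_\lambda$ is at most

$$4\left(\sqrt{2sd\cdot4dsJ/\tau}+2sd/\tau\right)\le\frac{s}{80J}.$$

So some $Z_\lambda$ qualifies. $\square$

### 4.3 Algorithm

**Step 1.** *Cut off small sets.* Start with $H_0=H$. A trial picks $u$ uniformly from all $N$ nodes, and picks each $s$ with probability $1/(2s)$. With the leftover probability it does nothing. If $u$ is still in $H_0$, it runs $Search(u,s)$ there and removes the set returned. A trial takes $q^{O(1)}$ expected time, and all trials together cut at most $N$ edges.

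If $H_0$ has $\nu$ trapped nodes, lemma 2 shows that a trial removes at least $\nu/(160JN)$ nodes in expectation. Only $N$ nodes can ever be removed. We choose the number of trials uniformly from $\{0,\dots,Nq^8-1\}$. At the end, therefore,

$$\mathbf E[\nu]\le160JN/q^8=O(N/q^6).$$

**Step 2.** *Mix inside the small sets.* Let $Z$ be a connected component of a removed set, so $|Z|\le2S$. Put $\phi=q^{-13}$. If the simple graph underlying $Z$ has at most $1/\phi$ edges, it already has conductance at least $\phi$. Otherwise, apply the Saranurak–Wang algorithm to it. This takes time $|Z|q^{O(1)}$ and cuts $O(\phi d^2|Z|q^6)\le|Z|$ edges of $H$. The connected components of the parts become classes $Q_i$.

Let $P_Q$ be the walk matrix of such a class $Q$. The Sinclair–Jerrum bound, with $\eta=\phi/(2d)$, puts every row of $P_Q^\tau$ within $\exp(-q^3/8)$ of uniform.

The decomposition may fail, so we check it. We count the cut edges. We also test the difference between each row of $P_Q^\tau$ and its first row, using lemma 1 with $\rho=2^{-q^2-1}$. We repeat the decomposition of $Z$ until all checks pass, which takes $O(1)$ attempts in expectation. The rows of $P_Q^\tau$ are then within $2^{-q^2}$ of each other, and hence of their average, which is uniform.

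On $Q$, let $\Phi b$ be the net flow of $\tau$ steps of the walk started from $b$, and let $R(u,v)=P_Q^\tau(u,v)-1/|Q|$. For admissible $b$ we have $Rb=P_Q^\tau b$, as required.

**Step 3.** *Avoid the remaining traps.* Let $P$ be the walk matrix of the final $H_0$, and let $K_0=I$. For $j=1,\dots,r$, test the rows of $P^\tau K_{j-1}$ with $\rho=2^{-j}$. Obtain $K_j$ by setting the failing rows to zero. Thus the rows of $K_j$ have $\ell_2$ norm at most $2^{-j}$.

The row of a node $u$ that is not trapped always passes. Indeed, $P^\tau(u,\cdot)$ is the sum of a vector of $\ell_1$ norm at most $1/40$ and a vector of $\ell_2$ norm at most $S^{-1/2}$. Since $K_{j-1}$ has operator norm at most 1, the tested row has norm at most

$$2^{-(j-1)}/40+S^{-1/2}\le2^{-j}/10.$$

Say that a walk of $r\tau$ steps *survives* if, for each $j$, its position at time $j\tau$ passed test $j$. Then $K_r(u,v)$ is the probability that a walk from $v$ survives and ends at $u$. Let $h(v)=\sum_uK_r(u,v)$, and let $B=\{v:h(v)\ge1/2\}$.

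The uniform measure is stationary, so $\sum_v(1-h(v))\le r\nu$. At most $2r\nu$ nodes of $H_0$ lie outside $B$. In expectation they touch at most $2rd\,\mathbf E[\nu]=O(N)$ edges.

Put $\gamma(v)=\sum_{i<r}(1-h(v))^i\le2$ on $B$, and $\gamma(v)=0$ elsewhere. Along each surviving walk from $v$, the flow $\Phi b$ sends $\gamma(v)b(v)$ times the probability of that walk. The demand left behind is $Rb$, where on $H_0$

$$R=K_r\operatorname{diag}(\gamma)+\operatorname{diag}\big((1-h)^r\mathbf 1_B\big).$$

Its rows have $\ell_2$ norm at most $3\cdot2^{-r}\le2^{-q^2}$.

*Proof of theorem 3.* The three steps lose $O(N)$ edges in expectation. For large enough $a$, at most $m$ rows are tested in expectation, so some test errs with probability at most $m^{-2}$. That event adds only $o(1)$ to the expected loss.

The $\ell_1$ bounds follow from the formulas for $R$. Each step of a walk moves at most $2\|b\|_\infty$ across an edge, which bounds $\Phi b$. The flow is computed by propagating masses forward and survival probabilities backward for at most $r\tau$ steps. All constants involved are dyadic with $q^{O(1)}$ bits. Finally, a row or column of $R$ can be computed inside one class $Q_i$ or one ball of radius $r\tau$, and either has $2^{q^{O(1)}}$ nodes. $\square$

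## 5 Partial rounding on a line in $O(m)$

### 5.1 Preliminaries

A *chord system* consists of $m$ directed edges, called chords, on the positions $1,\dots,2m$, with one chord end at each position. For a vector $z$ on the chords, let $\operatorname{disc}(z)$ be the largest absolute prefix sum of $\operatorname{div}z$. Note that $\|z\|_\infty\le2\operatorname{disc}(z)$.

Rounding chords with small discrepancy is close to the two-way rounding of [Knuth, 1995]. We fix a constant fraction of the chords at a time, as in the partial coloring method of [Beck, 1981].

**Theorem 4.** *There are constants $m_0$ and $C_0$ such that, given $m\ge m_0$ chords and $y\in[-1,1]^m$ in the number format of theorem 1, we can find in $O(m)$ expected time a vector $z$ with $\operatorname{disc}(z)\le C_0$ and the following properties. At least $m/4$ chords have $z(e)=y(e)$, at least $m/4$ have $z(e)=-y(e)$, and all other entries are multiples of $2^{-\lceil\log_2m\rceil}$.*

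We give $y$ random signs and cancel the resulting divergence using a few sampled chords, working from short intervals up to long ones.

Let $q_1$ be a sufficiently large constant power of two, and set

$$q_{i+1}=2^{q_i},\qquad k_0=1,\qquad k_i=q_i^{4a},\qquad m_0=k_1.$$

Let $L$ be the last index with $k_L\le2m$. Cut the line into *$i$-blocks* of $k_i$ positions, the last possibly shorter. These partitions are nested. For $i\le L$ there are $N_i\le4m/k_i$ blocks.

### 5.2 Data Structure

Let $E_{L+1}$ be the set of all chords. For $i=L,\dots,1$:

1. Draw $q_i^2N_i$ chords independently and uniformly, and keep the draws that lie in $E_{i+1}$.
2. Delete all draws at any $i$-block that meets more than $q_i^3$ of them. The rest form a graph $H_i$ on the $i$-blocks.
3. Apply theorem 3 to $H_i$, obtaining classes and maps $\Phi_i,R_i$.
4. Let $E_i$ consist of the chords of $E_{i+1}$ that have both ends in one class.

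We label each block by its class and its parent's label, renumbering by radix sort. The label is null if either is missing. Membership in $E_i$ can then be tested in constant time, and the whole construction takes $O(m)$ expected time.

**Lemma 3.** *With probability $1-O(1/q_i)$, we have $|E_{i+1}\setminus E_i|\le m/q_i$.*

*Proof.* Drop the subscript $i$ from $q$, $k$ and $N$. A block meets at most $4q^2$ draws in expectation. By a Chernoff bound, step 2 deletes $O(N)$ draws in expectation. Together with theorem 3, this shows that the expected number of draws in $E_{i+1}\setminus E_i$ is $O(N)$. It is at most $qN/2$ with probability $1-O(1/q)$.

There are at most $(k+3)^N$ possible systems of classes. To see this, take a spanning tree of each connected class $Q$. Every block is then in $B$, in no class, a root, or joined to its parent by one of its at most $k$ chords.

For a fixed system that loses more than $m/q$ chords, the probability that at most $qN/2$ draws hit those chords is at most $e^{-qN/8}$. A union bound finishes the proof. $\square$

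From now on, condition on the conclusions of theorem 3 and lemma 3 for every $i$. They hold together with probability at least $0.99$.

Let $A_i$ sum a vector on $(i-1)$-blocks over each $i$-block. For $x$ supported on $E_1$, define

$$M_0=\operatorname{div},\qquad M_i=R_iA_iM_{i-1},\qquad \varphi_i=\Phi_iA_iM_{i-1}x.$$

We regard $\varphi_i$ as a flow on the chords, adding the flows on repeated draws.

By induction, $M_ix$ is the vector of $i$-block sums of $\operatorname{div}(x-\varphi_1-\dots-\varphi_i)$. Indeed, $x-\varphi_1-\dots-\varphi_{i-1}$ is supported on $E_i$. So the $i$-block sums of its divergence are admissible, and theorem 3 applies.

The rows of $A_iM_{i-1}$ have $\ell_1$ norm at most $3^{i-1}k_i$, and its columns at most $2\cdot3^{i-1}$. Both are at most $k_i^2/3$, which therefore also bounds its operator norm. Hence every row $u$ of $M_i$ satisfies

$$\|u\|_1\le k_i^2,\qquad \|u\|_2\le k_i^2\,2^{-q_i^2}\le k_{i+1}^{-20}.\tag{1}$$

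By part 3 of theorem 3, each row or column of $M_i$ has at most $2^{k_i}$ nonzero entries and can be listed in that time.

**Lemma 4.** *Let $x$ be supported on $E_1$, with $\|x\|_\infty\le1$ and $\|M_ix\|_\infty\le2k_{i+1}^{-4}$ for $1\le i\le L$. Then $\operatorname{disc}(x-\sum_i\varphi_i)=O(k_1^3)$.*

*Proof.* We have $\|\varphi_i\|_\infty\le k_i^2\|M_{i-1}x\|_\infty$. This is at most $k_1^2$ for $i=1$, and at most $2k_i^{-2}$ for $i\ge2$. Any prefix is a disjoint union of blocks, with fewer than $k_{i+1}/k_i$ of them being $i$-blocks for each $0\le i\le L$. Its sum is therefore at most

$$\sum_{i=0}^Lk_{i+1}\Big(\|M_ix\|_\infty+\sum_{j>i}\|\varphi_j\|_\infty\Big)$$

in absolute value. The first term is $O(k_1^3)$, and term $i\ge1$ is $O(1/k_{i+1})$. $\square$

### 5.3 Algorithm

Random signs satisfy almost all the row constraints of lemma 4. Around a violated row we fade the vector to zero, gradually enough to keep the other constraints.

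Let $G_i$ be the graph on the chords in which two chords are adjacent if some row of $M_1,\dots,M_i$ is nonzero at both. Its degrees are below $8^{k_i}$. Put $\rho_i=k_{i+1}^5$. Then

$$\text{a ball of radius }5\rho_i\text{ in }G_i\text{ has at most }\exp(k_{i+1}^6)\text{ chords.}\tag{2}$$

Choose independent uniform signs $\sigma(e)$. Let $x_0(e)=\sigma(e)y(e)$ on $E_1$, and $x_0(e)=0$ elsewhere. For $i=1,\dots,L$:

1. Call a row $u$ of $M_i$ *bad* if $|\langle u,x_{i-1}\rangle|>k_{i+1}^{-4}$.
2. Let $\psi_i(e)=\min\{1,\operatorname{dist}(e)/\rho_i\}$, where $\operatorname{dist}(e)$ is the distance in $G_i$ from $e$ to the supports of the bad rows.
3. Set $x_i(e)=\psi_i(e)x_{i-1}(e)$.

**Lemma 5.** *The vector $x_L$ satisfies the hypotheses of lemma 4.*

*Proof.* Let $u$ be a row of $M_j$. If it is bad, then $x_L$ vanishes on its support. Otherwise $|\langle u,x_{j-1}\rangle|\le k_{j+1}^{-4}$.

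For $i\ge j$, the support of $u$ is a clique of $G_i$, so $\psi_i$ varies by at most $1/\rho_i$ on it. Hence

$$|\langle u,x_i\rangle|\le|\langle u,x_{i-1}\rangle|+\|u\|_1/\rho_i.$$

By (1), these increases total at most $2k_j^2/k_{j+1}^5\le k_{j+1}^{-4}$. $\square$

### 5.4 Analysis

**Lemma 6.** *A row of $M_i$ is bad with probability at most $\exp(-k_{i+1}^8)$.*

*Proof.* Negating all signs leaves the bad rows unchanged and negates every $x_j$. So every $x_j(e)$ has mean zero. Also, by induction on $j$, the value $x_j(e)$ depends only on the signs within distance $2\rho_j$ of $e$ in $G_j$.

Fix a row $u$ of $M_i$, and write $\kappa=k_{i+1}$. For $i=1$, the claim follows from (1) and Hoeffding's inequality. Let $i\ge2$, and assume the claim for $i-1$. We treat $x_{i-2}$ by splitting it into independent families, as in [Janson, 2004]. We treat $\psi_{i-1}$ by a union bound.

By (2), each value $x_{i-2}(e)$ shares signs with at most $\exp(k_{i-1}^6)$ such values. This is trivial when $i=2$. The event that a given row of $M_{i-1}$ is bad thus shares signs with at most $4^{k_{i-1}}\exp(k_{i-1}^6)$ such events. Both numbers are below $\kappa$, which is doubly exponential in $q_{i-1}$. So we can color the values with $\kappa$ colors, and likewise the events, so that each color class is mutually independent.

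Fix any $\psi\in[0,1]^m$. Apply Hoeffding's inequality to each color class with threshold $\kappa^{-5}$, using $\|u\|_2\le\kappa^{-20}$. This gives

$$\Pr\Big[\Big|\sum_eu(e)\psi(e)x_{i-2}(e)\Big|>\kappa^{-4}\Big]\le2\kappa\exp(-\kappa^{30}/2).\tag{3}$$

Call a row of $M_{i-1}$ *near* if its support comes within distance $\rho_{i-1}$ of the support of $u$ in $G_{i-1}$. The set of bad near rows determines $\psi_{i-1}$ on the support of $u$. By (2), there are fewer than $\exp(k_i^7)-1$ near rows, and each is bad with probability at most $\exp(-k_i^8)$. So a given color contains $\kappa^9$ or more bad near rows with probability at most $\exp(-\kappa^9)$.

If this happens for no color, at most $\kappa^{10}$ near rows are bad. There are at most $\exp(k_i^7\kappa^{10})\le\exp(\kappa^{11})$ sets of that many near rows, and each defines one fixed $\psi$ in (3). So $u$ is bad with probability at most

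$$\kappa\exp(-\kappa^9)+2\kappa\exp(\kappa^{11}-\kappa^{30}/2)\le\exp(-\kappa^8).\qquad\square$$

*Proof of theorem 4.* Since $k_{L+1}>2m$, the matrix $M_L$ has a bad row with probability at most $2me^{-m}$. We skip the last round and use $x=x_{L-1}$. All fading factors then have $O(\log m)$ bits.

In round $i$, we obtain $M_ix_{i-1}$ by applying $R_iA_i$ to the stored vector $M_{i-1}x_{i-1}$. The numbers occupy $O(q_i^a)$ words, so applying $R_i$ takes time $O(N_iq_i^{3a})=O(m/q_i)$. The block sums take $O(m)$ time over all rounds.

A breadth-first search from the bad rows finds the chords with $\psi_i<1$. We update those chords and use their columns to obtain $M_ix_i$. (Columns of chords in $E_1$ are dyadic, by part 3 of theorem 3.) By (2), this takes time at most $\exp(k_{i+1}^7)$ per bad row. By lemma 6, both this time and the number of faded chords are $O(m/q_i)$ in expectation.

One more pass computes $z=x-\sum_i\varphi_i$ in $O(m)$ time. Lemmas 4 and 5 bound its discrepancy.

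We have $z(e)=\sigma(e)y(e)$ unless $e$ lies outside $E_1$, was drawn, or was faded. The expected number of these exceptions is $O(m\sum_i1/q_i)$. For large $q_1$, there are at most $m/10$ of them with probability at least $0.99$. With the same probability, each sign occurs at least $0.4m$ times. Truncating the exceptional entries to multiples of $2^{-\lceil\log_2m\rceil}$ adds at most 1 to the discrepancy.

A run that is cut off after a large enough multiple of $m$ steps therefore succeeds with probability at least $1/2$. We check its output in $O(m)$ time and restart on failure. $\square$

## 6 Rounding in $O(m)$

We now use theorem 4 to shorten the values off a spanning tree, and theorem 2 to finish. The algorithm calls itself on smaller circulations.

### 6.1 Rounding all chords

**Lemma 7.** *Given $m$ chords with costs and values $y$, a fair procedure finds an integral vector $\hat y$ with $\operatorname{disc}(\hat y-y)\le C_1$, where $C_1=9C_0+m_0+1$. It takes $O(m)$ expected time, plus at most one call to theorem 1 on at most $0.3m$ edges.*

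*Proof.* Do the following nine times, each time on the chords that are still fractional. If there are fewer than $m_0$, round each by its own fair move and stop. Otherwise apply theorem 4 to their fractional parts, and make the fair move $y\leftarrow y\pm z$. Either sign makes at least a quarter of them integral.

At most $(3/4)^9m<m/10$ chords remain fractional. Join their ends, in order, by a path of zero cost. Give the path edges the values that turn these chords into a circulation, and round it by theorem 1. The change on a path edge is, up to sign, a prefix sum of the divergence of the change on the chords. So this last step adds at most 1 to the discrepancy. $\square$

### 6.2 Algorithm

Fix $c$ with $2^c\ge32C_1$.

**Step 1.** *Normalize.* Discard the integral edges and let $x=f-\lfloor f\rfloor$. Where $x(e)>1/2$, reverse $e$, negate its cost, and replace $x(e)$ by $1-x(e)$. The divergence of $x$ is integral. Any 0/1 vector with the same divergence translates back into a rounding of $f$.

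Treat each connected component separately. Put $\ell(e)=\lfloor\log_2x(e)\rfloor$, and find a maximum spanning tree $T$ for these levels.

**Step 2.** *Shorten the non-tree values.* For each level $\ell$ that occurs, list the ends of the non-tree edges of that level in the preorder of $T$. This gives a chord system. Give chord $e$ the value $y(e)=2^{c-\ell}x(e)$ and the cost of its fundamental cycle. Apply lemma 7, and push $2^{\ell-c}(\hat y(e)-y(e))$ around each fundamental cycle. All the tree values are then updated in one pass over $T$.

**Step 3.** *Scale.* Apply theorem 2 with the same tree and levels.

*Proof of theorem 1.* After step 2, each non-tree value is a multiple of $2^{\ell(e)-c}$ and has moved by at most $2C_12^{\ell(e)-c}$.

Consider a tree edge $t$. The ends below it form an interval in each chord system, so level $\ell$ changes $x(t)$ by at most $2C_12^{\ell-c}$. Levels above $\ell(t)$ do not change it, because $T$ is a maximum spanning tree. The total change is at most

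$$4C_12^{\ell(t)-c}\le2^{\ell(t)}/8.$$

So the hypotheses of theorem 2 hold. Every step is fair and preserves the divergence, which proves correctness in both versions.

Next we check that all values and costs fit in $O(1)$ words. Let $D$ be the input denominator. Values passed to recursive calls, at any depth, have denominators dividing $D\,2^{\lceil\log_2m\rceil}$, where $m$ is the original size. In particular, all levels have magnitude $O(w)$. A circulation in a recursive call lifts, through fundamental cycles, to a circulation of equal cost in its caller, and its largest entry at most doubles. The recursion depth is $O(\log m)$, so the cost of any cycle is at most $m^{O(1)}$ times the largest absolute input cost.

Finally, the expected work outside the recursive calls is $O(m)$. The chord systems are disjoint, so those calls have at most $0.3m$ edges in total. The expected running time is

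$$O\big(m(1+0.3+0.3^2+\cdots)\big)=O(m).\qquad\square$$

## References

Alon, N., Matias, Y., and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58(1).

Beck, J. (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1(4).

Cohen, E. (1995). Approximate max-flow on small depth networks. *SIAM J. Comput.*, 24(3).

Cole, R., Ost, K., and Schirra, S. (2001). Edge-coloring bipartite multigraphs in $O(E\log D)$ time. *Combinatorica*, 21(1).

Fredman, M. L. and Willard, D. E. (1993). Surpassing the information theoretic bound with fusion trees. *J. Comput. Syst. Sci.*, 47(3).

Gabow, H. N. and Tarjan, R. E. (1985). A linear-time algorithm for a special case of disjoint set union. *J. Comput. Syst. Sci.*, 30(2).

Goel, A., Kapralov, M., and Khanna, S. (2010). Perfect matchings in $O(n\log n)$ time in regular bipartite graphs. In *STOC*.

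Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24(3).

Kang, D. and Payor, J. (2015). Flow rounding. arXiv:1507.08139. Also circulated as *Rounding fractional flows in $O(m\log\frac{n^2}{m})$*.

Karger, D. R., Klein, P. N., and Tarjan, R. E. (1995). A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 42(2).

Knuth, D. E. (1995). Two-way rounding. *SIAM J. Discrete Math.*, 8(2).

Lee, Y. T., Rao, S., and Srivastava, N. (2013). A new approach to computing maximum flows using electrical flows. In *STOC*.

Madry, A. (2013). Navigating central path with electrical flows: From flows to matchings, and back. In *FOCS*.

Nagamochi, H. and Ibaraki, T. (1992). A linear time algorithm for computing 3-edge-connected components in a multigraph. *Japan J. Indust. Appl. Math.*, 9.

Saranurak, T. and Wang, D. (2019). Expander decomposition and pruning: Faster, stronger, and simpler. In *SODA*. arXiv:1812.08958.

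Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82(1).

Sleator, D. D. and Tarjan, R. E. (1983). A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 26(3).

Spielman, D. A. and Teng, S.-H. (2013). A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. *SIAM J. Comput.*, 42(1).
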